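# Private Multi-Class Learning without Composition over the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class classifiers are often assembled from binary ones. Under differential privacy (DP) this appears wasteful. One-versus-rest (OvR) shows each record to all $c$ binary learners, so composition multiplies the sample size by $c$, or by about $\sqrt c$ under approximate DP. We prove that this cost can be removed for arbitrary binary learners. Suppose private binary learners reach constant accuracy with $M$ examples in total. Then an efficient black-box reduction reaches multi-class error $\alpha$ on realizable data with $O(M\log(c/\alpha)/(\alpha\epsilon))$ records, and it gives each record to at most one learner. A matching worst-case lower bound holds for all private algorithms, including all-in-one methods.

We then drop the assumption that the binary labels are observed. Any fixed combination of $k$ privately learnable binary classes is privately learnable from $\tilde O(M/(\alpha\epsilon))$ records. This removes the polynomial overhead in $k$ from the closure theorem of Alon, Beimel, Moran and Stemmer. Our methods also show that every multi-class problem has the same private sample complexity as a single binary problem, up to logarithmic factors.

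## 1 Introduction

Differential privacy [2, 3] limits what a trained model reveals about any one record. When several models are trained on the same records, their privacy losses accumulate, and each model must make do with a fraction of the budget.

Multi-class classification is a basic instance. The OvR and one-versus-one (OvO) strategies use each record in $c$ and $c-1$ binary problems. Park, Choi and Lee [1] identify these repeated accesses as the main obstacle for private multi-class support vector machines (SVMs). They replace the binary problems by one all-in-one convex program. That remedy depends on the form of the SVM objective, and it leaves a general question open. Does privacy impose an inherent penalty on building a classifier from binary parts?

We show that the penalty is only logarithmic. Let $M$ be the sum of the sample sizes of the binary learners. We give two methods.

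1. **Softmax routing** applies when each record determines its binary labels, as in OvR, OvO and output codes. A reduction that would access each record $K$ times is implemented with one access and $O(M\log(K/\alpha)/(\alpha\epsilon))$ records (Theorems 1 and 2). The method is efficient, preserves pure DP, and inherits noise tolerance. For OvR its sample size is optimal up to a constant factor (Theorem 3).
2. **Label recovery** applies when only an aggregate of the binary labels is observed. It costs one further factor of $\log(1/\delta)$ (Theorems 4 and 5).

Thus private sample complexities add, up to logarithmic factors, however the binary classifiers are combined.

## 2 Backgrounds

### 2.1 Differential Privacy

Two datasets are neighbors if they differ by replacing one record. We assume measurability throughout. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\tilde O$ hides logarithmic factors. The target parameters satisfy $0<\epsilon\le1$ and $0<\alpha\le1/2$.

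**Definition 1** (Differential privacy). An algorithm $B$ is $(\epsilon,\delta)$-DP if $\Pr[B(S)\in E]\le e^\epsilon\Pr[B(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

We use three standard facts.

**Remark 1** (Composition and group privacy [3]). Privacy parameters add under composition and are preserved by post-processing. If $S$ and $S'$ differ in $t$ records, then $\Pr[B(S)\in E]\le e^{t\epsilon}(\Pr[B(S')\in E]+\delta/\epsilon)$.

**Remark 2** (Exponential mechanism [3]). Let $\mu$ be a fixed probability measure, and draw $g$ with probability proportional to $\mu(g)e^{-q(g)}$. This is $(2\Delta,0)$-DP if one record changes $q$ by at most $\Delta$. By the Gibbs variational principle, $\mathbb E\,q(g)\le\mathbb E_\pi q+\mathrm{KL}(\pi\|\mu)$ for every $\pi$. In particular, if $\mu$ is uniform on a finite set $\Sigma$, then $\mathbb E\,q(g)\le\min q+\ln|\Sigma|$.

**Remark 3** (Generalization). Let $g$ be the output of an $(\epsilon,\delta)$-DP algorithm on i.i.d. records $z_1,\dots,z_n$, and let $z$ be a fresh record. For $f$ with values in $[0,1]$, exchanging $z$ and $z_i$ gives
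$$\mathbb E f(g,z)\le e^\epsilon\,\mathbb E\,\frac1n\sum_i f(g,z_i)+\delta .$$

We also need the following form of amplification by sampling.

**Lemma 1.** Let $B$ be $(\epsilon_0,\delta_0)$-DP on $m$ inputs.

(a) Choosing each input uniformly from its own block of $t$ records gives an $((e^{\epsilon_0}-1)/t,\ \delta_0/t)$-DP algorithm.

(b) If $\mathrm{TV}(Q,Q')\le\tau$, then for every event $E$,
$$\Pr[B(Q^m)\in E]\le e^{m\tau(e^{\epsilon_0}-1)}\big(\Pr[B(Q'^m)\in E]+m\tau\delta_0\big).$$

### 2.2 Multi-Class Reductions

**Definition 2** (Reduction). A reduction has $k$ tasks. Task $j$ has a domain $U_j$ and a class $H_j$ of functions $U_j\to\{-1,0,+1\}$. The value $0$ means undefined, as inside a margin. A class that never uses it is *total*. Each record $z$ determines a list $\mathcal C(z)$ of at most $K$ *constraints* $(j,u,b)$, with $u\in U_j$ and $b\in\{\pm1\}$.

For real-valued functions $F=(F_1,\dots,F_k)$ and a distribution $P$ on records, put
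$$\mathrm{viol}(F)=\Pr_{z\sim P}\big[\,bF_j(u)\le0\text{ for some }(j,u,b)\in\mathcal C(z)\,\big],\qquad \nu=\inf_{h_j\in H_j}\mathrm{viol}(h_1,\dots,h_k).$$
We call $P$ *realizable* if some $(h_1,\dots,h_k)$ has no violation almost surely.

In OvR, the record $(x,y)$ gives $(y,x,+1)$ and $(j,x,-1)$ for each $j\ne y$. In OvO it gives one constraint for each pair of classes containing $y$. An output code [7] gives one constraint per code bit. In each case the usual decoder is correct when no constraint is violated, so $\mathrm{viol}(F)$ bounds the multi-class error.

**Definition 3** (Binary learner). A learner for $H_j$ has *size* $m_j\ge1$, *edge* $\gamma\in(0,1]$ and *noise factor* $\kappa\ge0$ if the following holds. Given $m_j$ examples from any distribution $Q$ on $U_j\times\{\pm1\}$, it outputs $g:U_j\to\{\pm1\}$ such that
$$\mathbb E_g\,\mathbb E_{(u,b)\sim Q}[\,b\,g(u)\,]\ \ge\ \gamma-\kappa\,Q(h(u)\ne b)\qquad\text{for all }h\in H_j .$$
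For realizable data we allow $\kappa=\infty$, with $\infty\cdot0=0$. We write $M=\sum_jm_j$.

A *standard learner* has expected error at most $1/4$ on every realizable distribution, so $\gamma=1/2$ and $\kappa=\infty$. An agnostic learner with expected excess error $\tau$ has $\gamma=1-2\tau$ and $\kappa=2$.

**Table 1.** Sufficient sample sizes on realizable data, in units of $m/(\alpha\epsilon)$, for standard $(1,\delta)$-DP learners of size $m$.

| Strategy | Tasks | $K$ | Basic composition | Advanced composition [4] | Routing |
|---|---|---|---|---|---|
| OvR | $c$ | $c$ | $\tilde O(c^2)$ | $\tilde O(c^{3/2})$ | $O(c\log(c/\alpha))$ |
| OvO | $\binom c2$ | $c-1$ | $\tilde O(c^3)$ | $\tilde O(c^{5/2})$ | $O(c^2\log(c/\alpha))$ |
| $k$ bits, all correct | $k$ | $k$ | $\tilde O(k^2)$ | $\tilde O(k^{3/2})$ | $O(k\log(k/\alpha))$ |

## 3 Differentially Private Reductions

### 3.1 Motivation: One Constraint per Record

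The usual analysis of OvR pays for the number of classes twice. Each classifier must have error $\alpha/c$, and each receives only part of the privacy budget.

When every classifier is that accurate, however, a typical record has almost nothing to teach most of them. It should spend its privacy on one constraint that is still in doubt. A record can identify such a constraint from its own contents and the classifiers already released. This choice involves no other record, so it needs no separate privacy budget.

### 3.2 Softmax Routing for Observed Binary Labels

Let $A$ be a learner of size $m$. Its *padded version* $\bar A$ accepts a sequence of examples and blanks. It appends $m$ copies of a fixed example, keeps the first $m$ non-blank entries, shuffles them, and runs $A$. Changing one entry replaces at most one element of the retained multiset. Hence $\bar A$ has the privacy parameters of $A$.

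**Definition 4** (Softmax routing). Let $A_1,\dots,A_k$ have edge $\gamma$ and noise factor $\kappa$. Fix $\zeta\in(0,1]$ and set
$$\eta=\frac{\zeta\gamma}{16},\quad \theta=\eta\gamma-4\eta^2,\quad \Lambda=\ln\frac{4K}\alpha,\quad T=\Big\lceil\frac{4\Lambda}{\zeta\theta}\Big\rceil,\quad N=\Big\lceil\frac{6M}{\gamma\alpha}\Big\rceil .$$
Start from $F_j=0$. For $t=0,\dots,T-1$, do the following.

1. Take $N$ fresh blocks of $\lceil7/\epsilon\rceil$ records, and keep one uniformly random record from each.
2. Put $w_t(j,u,b)=\exp(\theta t-\Lambda-bF_j(u))$. Each kept record $z$ independently selects $a\in\mathcal C(z)$ with probability
$$\pi_t(a\mid z)=\frac{w_t(a)}{1+\sum_{a'\in\mathcal C(z)}w_t(a')},$$
and selects nothing with the remaining probability.
3. For each $j$, form the sequence whose $i$th entry is $(u,b)$ if the $i$th kept record selected $(j,u,b)$, and is blank otherwise. Run $\bar A_j$ on it to obtain $g_j$. Update $F_j\leftarrow F_j+\eta g_j$.

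Output $F$.

The algorithm calls each learner $T$ times. Its remaining work consists of evaluating their hypotheses on the constraints.

**Theorem 1** (Privacy of routing). If each $A_j$ is $(1,\delta)$-DP, with $\delta\ge0$, then softmax routing is $(\epsilon,\epsilon\delta)$-DP. Each record contributes to at most one call of one learner.

**Theorem 2** (Utility of routing). Softmax routing uses
$$n=O\!\left(\frac{M\log(K/\alpha)}{\zeta^2\gamma^3\,\alpha\,\epsilon}\right)$$
i.i.d. records and satisfies
$$\mathbb E\,\mathrm{viol}(F)\le(1+\zeta)\frac\kappa\gamma\,\nu+\alpha .$$
In particular, standard learners give expected error at most $\alpha$ on realizable data with $n=O(M\log(K/\alpha)/(\alpha\epsilon))$.

The coefficient of $\nu$ does not depend on the number of classes. With accurate agnostic learners it can be made arbitrarily close to $2$.

The next result shows that every factor in the realizable bound is necessary, including the logarithm.

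**Theorem 3** (Optimality). Let $c\ge3$, $d\ge1$, $\alpha\le10^{-3}$ and $0\le\delta\le\epsilon\alpha/c$. There are total classes $H_1,\dots,H_c$ on a finite domain with the following properties.

- Each has a standard $(1,0)$-DP learner of size $200d$, so $M=200cd$.
- Every $(\epsilon,\delta)$-DP algorithm with expected multi-class error at most $\alpha$ on all OvR-realizable distributions needs $\Omega(M\log(c/\alpha)/(\alpha\epsilon))$ records.

The lower bound places no restriction on running time, data accesses or the form of the classifier.

### 3.3 Label Recovery for Hidden Binary Labels

Now suppose the label is $G(h_1(x),\dots,h_k(x))$ for an arbitrary rule $G$. A record no longer reveals its constraints.

The known approach relabels the sample by a pattern drawn with the exponential mechanism [5, 8]. It is private because a binary pattern has at most two extensions to a new point. A pattern of $k$-bit labels can have $2^k$ extensions, so applying the argument directly gives a privacy loss of order $k$.

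We instead select one hashed bit per record, and recover full labels from these bits by a strongly convex program. Two lemmas make this possible. For a finite set $Y$ and $H\subseteq Y^X$, let $\Pi(m)$ be the largest number of restrictions of $H$ to $m$ points. We assume:

> **(A)** $H$ has a $(1,\delta)$-DP learner $A$ of size $m$ with expected error at most $\alpha$ on realizable distributions, $0<\delta\le1/2$, and $\ln\Pi(m)\le\alpha m$.

**Lemma 2** (Noise tolerance). Let $*\notin Y$ be an extra label. Under (A) there is a $(7,O(\delta))$-DP learner $A^+$ of size $m$ whose output $g:X\to Y$ satisfies
$$\mathbb E\,Q(g(x)\ne y)=O\big(Q(h(x)\ne y)+\alpha+\delta\big)$$
for every input distribution $Q$ on $X\times(Y\cup\{*\})$ and every $h\in H$.

**Lemma 3** (Hellinger perturbations). Let $B$ be $(\epsilon_0,\delta_0)$-DP on $m$ inputs, and let $L\ge2$. Suppose finitely supported distributions $Q,Q'$ satisfy
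$$\mathsf H^2:=\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\le\frac1{40mL}.$$
Then, with $C$ depending only on $\epsilon_0$, every event $E$ satisfies
$$\Pr[B(Q^m)\in E]\le C\big(\Pr[B(Q'^m)\in E]+\delta_0+e^{-L/2}\big).$$

Each record $z$ now has a feature $x(z)$ and an arbitrary known loss $\ell(z,\cdot):Y\to[0,1]$. Write $\mathcal R(g)=\mathbb E\,\ell(z,g(x(z)))$. Let $\mathbf e_y$ be the basis vectors of $\mathbb R^Y$. All norms are Euclidean.

**Definition 5** (Label recovery). Set $L=2\ln(e/\delta)$ and $N=m\lceil1680L\rceil$. The input is a scoring sample $S$ and $N$ further pairs of features $(x_i,x_i')$.

1. Draw independent uniform functions $r_i:Y\to\{0,1\}$. Say that $h$ *induces* $\sigma\in\{0,1\}^N$ if $\sigma_i=r_i(h(x_i))$ for all $i$. Draw an induced pattern $\sigma$ with probability proportional to
$$\max_{h\text{ induces }\sigma}\exp\Big(-\frac\epsilon2\sum_{z\in S}\ell(z,h(x(z)))\Big).$$
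2. Over probability vectors $\phi_1,\dots,\phi_N\in\mathbb R^Y$, minimize
$$J(\phi)=\max_{h\in H}\Big[\sum_i\|\phi_i-\mathbf e_{h(x_i')}\|^2-8\,\#\{i:r_i(h(x_i))\ne\sigma_i\}\Big].$$
3. Let $\psi_i\in\mathbb R^{Y\cup\{*\}}$ be the unit vector in the direction $(\phi_i,\,1-\|\phi_i\|)$. Let $Q$ choose $i$ uniformly and output $(x_i',y)$ with probability $\psi_i(y)^2$.
4. Run $A^+$ on $m$ independent draws from $Q$, and output its hypothesis.

Squaring the coordinates in step 3 converts the Euclidean stability of step 2 into Hellinger stability of $Q$. Neither depends on $|Y|$.

**Theorem 4** (Privacy and utility of label recovery). Assume (A), and let $n\ge Cm\log(1/\delta)/\epsilon$ for a sufficiently large universal $C$. With its pairs subsampled as in Lemma 1(a), label recovery is an $(\epsilon,\epsilon\delta)$-DP algorithm on $n$ records. For every $\zeta\in(0,1]$, its output satisfies
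$$\mathbb E\,\mathcal R(g)\le(1+\zeta)\inf_{h\in H}\mathcal R(h)+O\Big(\alpha+\delta+\frac{\ln\Pi(n)}{\zeta n}\Big).$$

Taking softmax routing as the learner $A$ gives the general result.

**Theorem 5** (Private sample complexities add). Let $H_1,\dots,H_k$ be total binary classes on $X$ with standard $(1,\delta)$-DP learners of total size $M$, where $0<\delta\le\alpha$. Let $G:\{\pm1\}^k\to[c]$ be any function. There is an $(\epsilon,\epsilon\delta)$-DP algorithm that takes
$$n=O\!\left(\frac{M\log(k/\alpha)\log(1/\delta)}{\alpha\epsilon}\right)$$
records from any distribution on $X\times[c]$ and has expected error at most $2\,\mathrm{OPT}+\alpha$. Here $\mathrm{OPT}$ is the infimum of the errors of the classifiers $G(h_1,\dots,h_k)$ with $h_j\in H_j$. With $O(M\log(k/\alpha)/\alpha^2)$ additional records, the expected error is at most $\mathrm{OPT}+\alpha$.

OvR decoding is one choice of $G$. By Theorem 3, the first bound is therefore optimal up to the factor $\log(1/\delta)$. All proofs are in Appendix B.

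## 4 Related Works

Private binary SVMs go back to [9, 10], and Park et al. [1] treat the all-in-one case. Bun, Gaboardi and Sivakumar [6] reduce private multi-class learning to learning each bit of the label at accuracy $\alpha/\log c$. Their converse passes through the Littlestone dimension and is only qualitative. Karni and Tsfadia [12] learn $k$ components sequentially, paying $\tilde O(\sqrt k)$ times the cost of one component at accuracy $\alpha/k$. Dharangutte and Sanyal [13] obtain nearly tight bounds for product classes whose components can use the target labels directly. The direct-sum lower bounds of Bun, Nissim and Stemmer [11] concern error $\alpha$ per classifier and grow at most linearly in $k$, so they are consistent with our results.

The closest predecessor of Theorem 5 is the closure theorem of Alon, Beimel, Moran and Stemmer [5], which multiplies $M$ by a polynomial in $k$. Combining [14] and [15] gives a bound nearly linear in $k$ and in the largest Littlestone dimension. That dimension can be far larger than $m_j$, as it is for thresholds [22]. For pure DP, probabilistic representations [16] already give nearly additive sample bounds through an exponential-size search. In that case our contribution is the efficient one-access reduction and its exact rate.

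Several ideas come from earlier work. Routing builds on boosting by filtering with logistic weights [18], on smooth boosting with a drifting margin [19], and on private boosting [4, 17]. Logarithmic dependence on the number of constraints appears in non-private robust learning [20]. Charging a record only where it matters appears in private set cover [21] and in Reorder-Slice-Compute [22]. Label recovery uses the two-extension argument of [5, 8], sensitivity from strong convexity [9], and offset symmetrization [23].

## 5 Applications

### 5.1 One-versus-Rest SVMs

Consider features in the unit ball. Suppose each class is separated from the rest with margin $\rho$ by a unit vector.

**Corollary 1.** For $0<\delta\le1/2$, routing over binary SVMs with Gaussian weight perturbation is $(\epsilon,\delta)$-DP and has expected error at most $\alpha$ with
$$n=O\!\left(\frac{c\log(c/\alpha)\sqrt{\log(1/\delta)}}{\rho^2\alpha\epsilon}\right),$$
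in any dimension. Conversely, let $\rho\le1/6$ and let $c,\alpha,\delta$ be as in Theorem 3. In sufficiently high dimension, every $(\epsilon,\delta)$-DP algorithm needs $\Omega(c\log(c/\alpha)/(\rho^2\alpha\epsilon))$ records.

On such data, an all-in-one SVM can therefore improve the worst-case sample size by at most $O(\sqrt{\log(1/\delta)})$.

### 5.2 Equivalence of Multi-Class and Binary Learning

Let $m_\delta(\cdot)$ denote the least size of a $(1,\delta)$-DP learner with expected realizable error at most $1/4$. For $H\subseteq[c]^X$, the *graph class* $H^{\rm gr}$ is a total binary class on $X\times[c]$. For each $h\in H$, it contains the function that is positive exactly on the pairs $(x,h(x))$.

**Corollary 2.** For every $H\subseteq[c]^X$ with $c\ge2$ and every $0<\delta\le1/2$,
$$m_\delta(H)=O\big(m_\delta(H^{\rm gr})\log c\big),\qquad m_\delta(H^{\rm gr})=O\big(m_\delta(H)\log c\,\log(1/\delta)\big).$$
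The second bound also holds with $\{\chi\circ h:h\in H\}$ in place of $H^{\rm gr}$, for every $\chi:[c]\to\{\pm1\}$.

This makes the converse in [6] nearly linear, for every individual class.

## 6 Conclusion

Repeated access to records is a feature of the usual implementation of multi-class reductions, and it can be avoided. With observed binary labels, one access per record attains the optimal worst-case sample size for OvR. With hidden labels, private sample complexities still add up to logarithmic factors.

**Limitation and Social Impact:** The guarantees are in expectation, the constants are not optimized, and we report no experiments. Label recovery is not computationally efficient, and we do not know whether its factor $\log(1/\delta)$ is necessary. Reusing binary learners may make private multi-class models easier to build, but a bound on overall error does not ensure accuracy on rare classes.

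## References

[1] J. Park, Y. Choi, J. Lee. Multi-class support vector machine with differential privacy. NeurIPS, 2025.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[4] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[5] N. Alon, A. Beimel, S. Moran, U. Stemmer. Closure properties for private classification and online prediction. COLT, 2020.

[6] M. Bun, M. Gaboardi, S. Sivakumar. Multiclass versus binary differentially private PAC learning. NeurIPS, 2021.

[7] E. Allwein, R. Schapire, Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. JMLR, 2000.

[8] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA, 2015.

[9] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

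[10] B. Rubinstein, P. Bartlett, L. Huang, N. Taft. Learning in a large function space: privacy-preserving mechanisms for SVM learning. Journal of Privacy and Confidentiality, 2012.

[11] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.

[12] D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.

[13] P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.

[14] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[15] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. ALT, 2021.

[16] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR, 2019.

[17] M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT, 2020.

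[18] J. Bradley, R. Schapire. FilterBoost: regression and classification on large datasets. NIPS, 2007.

[19] R. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.

[20] O. Montasser, S. Hanneke, N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. NeurIPS, 2020.

[21] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[22] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023.

[23] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[24] D. Haussler, P. Long. A generalization of Sauer's lemma. Journal of Combinatorial Theory A, 1995.

[25] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. 2014.

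## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $c,\ k,\ K$ | numbers of classes, t	asks, and constraints per record |
| $m_j,\ M$ | size of learner $j$, and the sum of these sizes |
| $\gamma,\ \kappa$ | edge and noise factor |
| $\nu$ | best achievable probability of violating some constraint |
| $\Pi,\ \mathcal R$ | growth function and population risk |
| $\bar A,\ A^+$ | padded learner and noise-tolerant learner |

## Appendix B: Proofs

### B.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix all inputs but one, and let $f(w)$ be the probability of $E$ when that input is $w$. Privacy gives $\sup f\le e^{\epsilon_0}\inf f+\delta_0$. If $\mathrm{TV}(Q,Q')\le\tau$, then
$$\mathbb E_Qf\le\mathbb E_{Q'}f+\tau(\sup f-\inf f)\le\big(1+\tau(e^{\epsilon_0}-1)\big)\mathbb E_{Q'}f+\tau\delta_0 .$$
Changing one record in a block gives $\tau\le1/t$, which proves (a). Applying the inequality to each of the $m$ inputs in turn proves (b). ∎

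*Proof of Theorem 1.* First regard the kept records as the dataset, and change one record used in round $t$. Earlier rounds have the same distribution in both executions. Condition on those rounds, on the selections of all other records in round $t$, and on the selection of the changed record in each execution.

At most two padded learners now receive different inputs, each differing in one entry. Round $t$ is therefore $(2,2\delta)$-DP, and averaging over the conditioning preserves this. Later rounds depend only on earlier outputs and unchanged records, so they are post-processing.

Lemma 1(a) and $e^2-1<7$ give $(\epsilon,\epsilon\delta)$-DP. The one-access claim is immediate from the definition. ∎

### B.2 Proof of Theorem 2

Define $w_T$ from the final $F$ by the formula in Definition 4. Consider the potential
$$\Phi_t=\mathbb E_{z\sim P}\ln\Big(1+\sum_{a\in\mathcal C(z)}w_t(a)\Big).$$
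Initially $\Phi_0\le Ke^{-\Lambda}=\alpha/4$.

**One round.** Condition on the rounds before $t$. Let $p_j$ be the probability that a fresh record selects a constraint of task $j$, and let $Q_j$ be the conditional distribution of $(u,b)$. Tasks with $p_j=0$ contribute nothing below.

A constraint's weight is multiplied by $e^s$, where $s=\theta-\eta bg_j(u)$. Since $|s|\le2\eta\le1$,
$$e^s-1\le s+s^2\le\eta\big(\gamma-bg_j(u)\big).$$
Using $\ln(1+x)\le x$, we obtain
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t
&=\mathbb E_z\ln\Big(1+\sum_{a=(j,u,b)\in\mathcal C(z)}\pi_t(a\mid z)\big(e^{\theta-\eta bg_j(u)}-1\big)\Big)\\
&\le\eta\sum_jp_j\big(\gamma-\mathbb E_{Q_j}[bg_j(u)]\big).
\end{aligned}\tag{1}
$$

Fix comparators $h=(h_1,\dots,h_k)$ with $h_j\in H_j$. Given which records select task $j$, their selected pairs are i.i.d. from $Q_j$. If there are at least $m_j$ of them, the last bracket in (1) has expectation at most $\kappa Q_j(h_j(u)\ne b)$. Otherwise it is at most $2$.

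Each record selects at most one constraint, so
$$\sum_jp_jQ_j(h_j(u)\ne b)\le\mathrm{viol}(h).$$
For the tasks that receive too few examples,
$$p_j\Pr[\mathrm{Bin}(N,p_j)<m_j]=\sum_{i<m_j}\frac{i+1}{N+1}\Pr[\mathrm{Bin}(N+1,p_j)=i+1]\le\frac{m_j}N .$$
Summing (1) over the rounds and taking the infimum over $h$ gives
$$\mathbb E\,\Phi_T\le\frac\alpha4+\eta T\Big(\kappa\nu+\frac{2M}N\Big).\tag{2}$$

**From potential to error.** Put $s_T=\theta T-\Lambda$. A record with a violated constraint has a final weight of at least $e^{s_T}$. Hence $\Phi_T\ge s_T\,\mathrm{viol}(F)$.

The choice of $T$ gives $s_T\ge(1-\zeta/4)\theta T\ge3\Lambda\ge1$. Also $\theta=\eta\gamma(1-\zeta/4)$, so
$$\frac{\eta T}{s_T}\le\frac1{\gamma(1-\zeta/4)^2}\le\frac{1+\zeta}\gamma .$$
Dividing (2) by $s_T$ yields
$$\mathbb E\,\mathrm{viol}(F)\le(1+\zeta)\frac\kappa\gamma\nu+\frac\alpha4+\frac{2\alpha}3 .$$
The number of records is $TN\lceil7/\epsilon\rceil$, which is as stated. ∎

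### B.3 Proof of Theorem 3

**The classes.** Put
$$q=\lfloor c/3\rfloor,\qquad n_0=\frac{qd}{32\alpha\epsilon}\ln\frac c{138\alpha},$$
and choose an integer $D\ge\max(4n_0,1/\alpha)$. Since $c/\alpha\ge3000$, we have $n_0=\Omega(cd\log(c/\alpha)/(\alpha\epsilon))$.

The domain is $[q]\times[d]\times[D]$. The first coordinate specifies a *block*, and the first two specify a *cell*. Each block has its own background label. There are also $2q$ rare labels, and any remaining labels are unused.

For a background label, let $f_j$ be the $\pm1$ indicator of its block. For other labels, let $f_j\equiv-1$. The class $H_j$ consists of the functions that differ from $f_j$ on at most $d$ points.

**The binary learners.** Let $\mu$ flip each value of $f_j$ independently with probability $1/16$. On $200d$ examples, run the exponential mechanism with prior $\mu$ and cost equal to half the number of mistakes. This is $(1,0)$-DP.

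Let $\pi$ be $\mu$ conditioned on flipping every point where the target differs from $f_j$. Then $\mathrm{KL}(\pi\|\mu)\le d\ln16$, and $\pi$ errs on each example with probability at most $1/16$. By Remarks 2 and 3, the expected population error is at most
$$e\Big(\frac1{16}+\frac{2\ln16}{200}\Big)<\frac14 .$$

**The hard distribution.** In each cell $s$, independently choose a uniform special point $x_s$. For each value of the second coordinate, assign rare labels $y_s$ to its $q$ cells by an independent uniform injection. All other points receive their background label. Each rare label is used at most $d$ times, so this labeling is OvR-realizable.

To draw a record, choose a cell uniformly. With probability $8\alpha$ take its special point, and otherwise take a uniform ordinary point of the cell.

**Accuracy.** Suppose an algorithm uses $n<n_0$ records and outputs $g$ with expected error at most $\alpha$. Let $E_s$ be the set of classifiers that are correct at $x_s$ and give rare labels to at most $17\alpha R_s$ points of cell $s$, where $R_s=D$ is the size of the cell. Let $t_s$ count the copies of $x_s$ in the sample, and put $t=32\alpha n/(qd)=4\,\mathbb E\,t_s$.

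Average over the target, the sample, the algorithm and a uniform cell $s$.

- We have $g(x_s)\ne y_s$ with probability at most $1/8$.
- The error rate on the ordinary points of $s$ has mean at most $2\alpha$, so it exceeds $16\alpha$ with probability at most $1/8$.
- We have $t_s>t$ with probability at most $1/4$.

Since $16\alpha D+1\le17\alpha D$, some cell $s$ satisfies $\Pr[g\in E_s,\ t_s\le t]\ge1/2$.

**Privacy.** Replace all copies of $(x_s,y_s)$ by a fixed record, and let $g'$ be the resulting output. Condition on the modified sample, on the replaced positions, and on all other special points and labels. Then $x_s$ is uniform on at least $D-n$ points, and $y_s$ is independently uniform on $q+1$ labels. Therefore
$$\Pr[g'\in E_s]\le\frac{17\alpha D}{(D-n)(q+1)}\le\frac{68\alpha}c .$$
Group privacy gives
$$\frac12\le e^{t\epsilon}\Big(\frac{68\alpha}c+\frac\delta\epsilon\Big)\le e^{t\epsilon}\,\frac{69\alpha}c .$$
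This rearranges to $n\ge n_0$, a contradiction. ∎

### B.4 Two Auxiliary Lemmas

The first lemma is the argument of [5, 8].

**Lemma 4** (Binary patterns). Let each $h\in H$ assign a bit to each possible input. Fix a bounded positive function $\omega$ on $H$ and $\lambda\in\{0,1\}$. Given inputs $w_1,\dots,w_N$, draw an induced pattern $\sigma$ with probability proportional to
$$e^{\lambda\sum_i\sigma_i}\sup_{h\text{ induces }\sigma}\omega(h).$$
Then run an $(\epsilon_0,\delta_0)$-DP algorithm on the records $(w_i,\sigma_i)$. The whole procedure is $(\epsilon_0+3,\delta_0)$-DP.

*Proof.* Change $w_i$. Give a pattern $\sigma_{-i}$ on the remaining inputs the weight $W(\sigma_{-i})$ defined by the same formula. Under either dataset, its one or two extensions have total weight between $W(\sigma_{-i})$ and $(1+e)W(\sigma_{-i})$. The two marginal distributions of $\sigma_{-i}$ are therefore within a factor $(1+e)^2<e^3$. Given $\sigma_{-i}$, any extensions under the two datasets give neighboring inputs to the last algorithm. Averaging its privacy inequality proves the claim. ∎

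The second is offset symmetrization [23].

**Lemma 5.** Let $\mathcal F$ be a family of $[0,1]$-valued functions with at most $V$ restrictions to any $2n$ points. For i.i.d. points $w_i,w_i'$ and $\lambda>0$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\big[(1-\lambda)f(w_i')-(1+\lambda)f(w_i)\big]\le\frac{\ln V}{2\lambda}.$$

*Proof.* Exchange each pair independently at random. The sum becomes
$$Z_f=\sum_i\big[\xi_i(f(w_i')-f(w_i))-\lambda(f(w_i')+f(w_i))\big],$$
with uniform signs $\xi_i$. We have $\cosh x\le e^{x^2/2}$, and $(a-b)^2\le a+b$ for $a,b\in[0,1]$. Hence $\mathbb E_\xi e^{2\lambda Z_f}\le1$. Summing over the restrictions and applying Jensen's inequality gives $\mathbb E_\xi\sup_fZ_f\le(\ln V)/(2\lambda)$. ∎

### B.5 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Given $m$ pairs $(x_i,y_i)$, draw a pattern of the form $\sigma_i=\mathbf 1[h(x_i)=y_i]$ with probability proportional to $e^{\sum_i\sigma_i}$. Replace the pairs with $\sigma_i=0$ by blanks. Draw $2m$ entries with replacement, and run $\bar A$ on them.

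By Lemma 1(b) with $\tau=1/m$, the procedure after the choice of $\sigma$ is $(4,2e^4\delta)$-DP. By Lemma 4, the whole procedure is $(7,2e^4\delta)$-DP.

Let $p$ be the fraction of blanked pairs. Remark 2 and (A) give $\mathbb E\,p\le Q(h(x)\ne y)+\alpha$. Given the sample and $\sigma$, more than $m$ of the draws are blank with probability at most $2p$. Otherwise $A$ receives $m$ i.i.d. examples from the uniform distribution on the retained pairs, which is realizable.

The expected empirical error is thus at most $\mathbb E[p+2p+\alpha]$. Remark 3 completes the proof. ∎

*Proof of Lemma 3.* Put $R=\min(Q,(1+1/L)Q')$ and $\tau=1-\sum R$.

We first remove the mass on which the likelihood ratio is large. Wherever $R<Q$,
$$Q-R\le Q-Q'=\big(\sqrt Q-\sqrt{Q'}\big)^2\frac{(\sqrt Q+\sqrt{Q'})^2}{Q-Q'}\le4(L+1)\big(\sqrt Q-\sqrt{Q'}\big)^2 .$$
Thus $\tau\le6L\mathsf H^2\le1/(6m)$. The distribution $\tilde R=R/(1-\tau)$ satisfies $\mathrm{TV}(Q,\tilde R)\le\tau$. By Lemma 1(b),
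$$\Pr[B(Q^m)\in E]\le e^{e^{\epsilon_0}}\big(\Pr[B(\tilde R^m)\in E]+\delta_0\big).\tag{3}$$

Next put $r=R/Q'\in[0,1+1/L]$ on the support of $Q'$. Then $\sum Q'(r-1)\le0$. Since $R$ lies pointwise between $Q$ and $Q'$,
$$\sum Q'(r-1)^2=\sum\big(\sqrt R-\sqrt{Q'}\big)^2(\sqrt r+1)^2\le5\mathsf H^2 .$$
On this range of $r$, Taylor's theorem gives $r^{L+1}\le1+(L+1)(r-1)+2L^2(r-1)^2$. Hence
$$\sum Rr^L=\sum Q'r^{L+1}\le1+10L^2\mathsf H^2\le e^{L/(4m)} .$$
By Markov's inequality, the tuples with $\prod_ir(w_i)>e$ have $R^m$-mass at most $e^{-3L/4}$. On all other tuples, $R^m\le e\,Q'^m$. Since $(1-\tau)^{-m}\le2$,
$$\Pr[B(\tilde R^m)\in E]\le2\big(e\Pr[B(Q'^m)\in E]+e^{-L/2}\big).$$
Substituting into (3) proves the lemma. ∎

### B.6 Proof of Theorem 4

Use $n_1=\lfloor n/2\rfloor$ records for $S$. Choose each of the $2N$ features uniformly from its own block of $\lceil C'/\epsilon\rceil$ remaining records, where $C'$ is a universal constant fixed below. For large enough $C$, there are enough records and $n_1\ge N/\epsilon$.

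The growth function is submultiplicative, and $N$ is a multiple of $m$. Hence (A) gives $\ln\Pi(N)\le\alpha N$ and $\ln\Pi(2N)\le2\alpha N$.

**The map $\phi_i\mapsto\psi_i$ is 2-Lipschitz.** The map $p\mapsto(p,1-\|p\|)$ is $\sqrt2$-Lipschitz, and its values have norm at least $1/\sqrt2$. On such vectors, normalization equals $\sqrt2$ times the projection onto the ball of radius $1/\sqrt2$. It is therefore also $\sqrt2$-Lipschitz. Note that $\psi_i$ is nonnegative, and that $\mathbf e_y$ maps to $(\mathbf e_y,0)$.

**Privacy of steps 2–4.** Regard $(x_i,r_i,\sigma_i,x_i')$ as one record, with $\sigma$ arbitrary, and change one such record. Each squared distance in $J$ lies in $[0,2]$, so the two objectives satisfy $|J-J'|\le10$ everywhere.

The function $J(\phi)-\|\phi\|^2$ is convex, and likewise for $J'$. Their minimizers $\phi,\phi'$ therefore satisfy
$$2\|\phi-\phi'\|^2\le\big(J(\phi')-J(\phi)\big)+\big(J'(\phi)-J'(\phi')\big)\le20 .$$

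Tag each outcome of $Q$ and $Q'$ with its index $i$, which can only increase their Hellinger distance. The changed index contributes at most $2/N$ to $\mathsf H^2$. The others contribute at most $4\|\phi-\phi'\|^2/N$ in total. Thus
$$\mathsf H^2\le\frac{42}N\le\frac1{40mL}.$$
By Lemmas 2 and 3, steps 2–4 are $(O(1),O(\delta))$-DP.

**Privacy of the whole algorithm.** For fixed $S$ and hash functions, Lemma 4 with $\lambda=0$ shows that steps 1–4 are $(O(1),O(\delta))$-DP in the features. For large enough $C'$, Lemma 1(a) improves this to $(\epsilon,\epsilon\delta)$.

A record of $S$ affects only the weights in step 1, and changes their logarithms by at most $\epsilon/2$. For these records, Remark 2 gives $(\epsilon,0)$-DP.

**The selected concept is good.** Let $h^\circ$ attain the maximum in step 1 for the selected $\sigma$. Choose it without reference to the $x_i'$. Write $\hat{\mathcal R}$ for the empirical risk on $S$. Remark 2 gives
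$$\mathbb E\,\hat{\mathcal R}(h^\circ)\le\inf_h\mathcal R(h)+\frac{2\ln\Pi(N)}{\epsilon n_1}\le\inf_h\mathcal R(h)+2\alpha .$$
Apply Lemma 5 to the losses with $\lambda=\zeta/3$, and average out the second sample by Jensen's inequality. Since $(1+\lambda)/(1-\lambda)\le1+\zeta$,
$$\mathbb E\,\mathcal R(h^\circ)\le(1+\zeta)\inf_h\mathcal R(h)+O\Big(\alpha+\frac{\ln\Pi(n)}{\zeta n}\Big).\tag{4}$$

**Its labels are recovered.** For $h,h'\in H$, define
$$a(h,h')=\#\{i:h(x_i')\ne h'(x_i')\},\qquad b(h,h')=\#\{i:r_i(h(x_i))\ne r_i(h'(x_i))\}.$$
Apply Lemma 5 with $\lambda=1/3$ to the functions $(x,r)\mapsto\mathbf 1[r(h(x))\ne r(h'(x))]$, giving the points $x_i'$ independent auxiliary hashes. This family has at most $\Pi(2N)^2$ restrictions. Two distinct labels have different hashes with probability $1/2$. Averaging out the auxiliary hashes therefore gives
$$\mathbb E\sup_{h,h'}\big[a(h,h')-4b(h,h')\big]\le9\ln\Pi(2N)\le18\alpha N .$$

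Let $v=(\mathbf e_{h^\circ(x_i')})_{i\le N}$. Because $h^\circ$ induces $\sigma$,
$$\|\phi-v\|^2\le J(\phi)\le J(v)=2\max_h\big[a(h,h^\circ)-4b(h,h^\circ)\big].$$
By the Lipschitz bound, $Q(h^\circ(x)\ne y)\le4\|\phi-v\|^2/N$. Its expectation is therefore at most $144\alpha$.

**The output is close to $h^\circ$.** Lemma 2 gives $\mathbb E\,Q(g(x)\ne y)=O(\alpha+\delta)$. The feature marginal of $Q$ is uniform over the $x_i'$, so
$$\mathbb E\,\frac1N\#\{i:g(x_i')\ne h^\circ(x_i')\}=O(\alpha+\delta).$$
Condition on $S$, the $x_i$, the hashes and $\sigma$. Then $h^\circ$ is fixed, the $x_i'$ are i.i.d., and $g$ is $(O(1),O(\delta))$-DP in them. Remark 3 yields
$$\mathbb E\Pr_x[g(x)\ne h^\circ(x)]=O(\alpha+\delta).$$
Finally, $\mathcal R(g)\le\mathcal R(h^\circ)+\Pr_x[g(x)\ne h^\circ(x)]$. Combining this with (4) proves the theorem. ∎

### B.7 Proof of Theorem 5

Suppose a class shatters $d$ points. Under the uniform distribution on these points and a random target, any learner of size $m$ has expected error at least $\frac12(1-m/d)$. Hence $H_j$ has VC dimension at most $2m_j$.

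Let $Y=\{\pm1\}^k$ and $H=H_1\times\dots\times H_k$. For $m\ge2M$, Sauer's lemma and concavity of the logarithm give
$$\ln\Pi(m)\le\sum_j2m_j\ln\frac{em}{2m_j}\le2M\ln\frac{emk}{2M}.\tag{5}$$

Fix a large constant $C_1$, and put $\alpha'=\alpha/C_1$ and $\delta'=\delta/C_1$. Apply Theorems 1 and 2 with one constraint per coordinate, accuracy $\alpha'$ and privacy parameter $1/C_1$. Taking signs of the output gives a $(1,\delta')$-DP learner for $H$ with expected realizable error at most $\alpha'$. Its size is
$$m=O\big(M\log(k/\alpha)/\alpha\big).$$
By (5), we may increase the constant, ignoring the extra examples, so that $\ln\Pi(m)\le\alpha'm$. Thus (A) holds for $\alpha'$ and $\delta'$.

Apply Theorem 4 with $\ell((x,y),y')=\mathbf 1[G(y')\ne y]$, and output $G\circ g$. Submultiplicativity gives $\ln\Pi(n)\le2\alpha'n$ for $n\ge m$, so $\zeta=1$ proves the first claim.

For the second claim, take $\zeta=\alpha'$. By (5), $\ln\Pi(n)\le\alpha'^2n$ once $n$ is at least a large enough multiple of $M\log(k/\alpha)/\alpha^2$. ∎

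### B.8 Proofs of the Corollaries

*Proof of Corollary 1.* On $m$ examples, minimize the average hinge loss plus $\frac\lambda2\|w\|^2$, with no bias term. Strong convexity bounds the sensitivity of the minimizer by $\Delta=2/(\lambda m)$. Some vector of norm $1/\rho$ has zero loss. By replace-one stability [25, Chapter 13], the expected population hinge loss is at most $\lambda/(2\rho^2)+\Delta$.

Gaussian noise with coordinate standard deviation $s=O(\Delta\sqrt{\log(1/\delta)})$ gives $(1,\delta)$-DP [3]. It adds at most $s$ to the expected hinge loss. Taking $\lambda=\rho^2/4$ gives a standard learner of size $O(\sqrt{\log(1/\delta)}/\rho^2)$. Theorems 1 and 2 prove the upper bound.

For the lower bound, use the construction of Section B.3. Embed a point $x$ of block $b$ as $(\mathbf e_x+\mathbf e_b+\mathbf e_0)/\sqrt3$, using distinct orthonormal vectors. A rare or unused class with positive set $V$ is separated from the rest by $2\sum_{x\in V}\mathbf e_x-\mathbf e_0$. The background class of a block $b$ with special set $V$ is separated by $2\mathbf e_b-\mathbf e_0-2\sum_{x\in V}\mathbf e_x$.

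All inner products are $\pm1/\sqrt3$, and all these vectors have squared norm at most $9d$. The margin is therefore at least $1/\sqrt{27d}$. Take $d=\lfloor1/(27\rho^2)\rfloor$. ∎

*Proof of Corollary 2.* For the first bound, use a single task with class $H^{\rm gr}$. The record $(x,y)$ gives one constraint at $(x,y')$ for each $y'\in[c]$, positive exactly when $y'=y$. Apply Theorems 1 and 2 with $K=c$.

For the second bound, we first improve the accuracy of the multi-class learner. Use a single task on triples $(x,y,y')$ with $y<y'$. A concept $h$ labels the triple $+1$ if $h(x)=y$, labels it $-1$ if $h(x)=y'$, and is undefined otherwise. A realizable binary example reveals $(x,h(x))$, so this task has a standard $(1,\delta)$-DP learner of size $m_\delta(H)$.

Each multi-class record gives $c-1$ constraints. For any small constant $\alpha_0$, Theorems 1 and 2 therefore give a $(1,\alpha_0\delta)$-DP learner for $H$ with expected error at most $\alpha_0$ and size $m=O(m_\delta(H)\log c)$.

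The shattering argument of Section B.7 bounds the Natarajan dimension of $H$ by $d=2m_\delta(H)$. A class with $c$ labels and Natarajan dimension at most $d$ satisfies $\Pi(m)\le(emc^2/d)^d$ for $m\ge d$ [24]. Hence (A) holds after increasing the constant in $m$.

Now apply Theorem 4 with $\epsilon=\zeta=1$. The loss of a predicted label is the indicator that the binary prediction derived from it is wrong. This covers both $H^{\rm gr}$ and $\chi\circ H$. On realizable binary data the expected error is $O(\alpha_0)$, which is at most $1/4$ for small enough $\alpha_0$. ∎
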